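\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assC}{Assumption C}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Gh}{\widehat{\mathcal G}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal stationarity conditions and generic strong convergence of the proximal gradient method with nonconvex control cost}
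\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We study the proximal gradient method in $L^2(\Omega)$ for control problems with lower semicontinuous control cost. Natemeyer and Wachsmuth proved that, for sparsity promoting costs, weak limit points satisfy a convexified form of $L$-stationarity. We prove a sharper inclusion for general costs and show, under a mild nondegeneracy condition, that it is the best possible pointwise condition. For $L^p$-costs, $p\in(0,1)$, this gives the exact value of $L$ beyond which $L$-stationarity can fail. We then show that such failure is exceptional. If the gradient is completely continuous into $L^\infty(\Omega)$, then for a generic linear perturbation of the objective all bounded sequences of iterates are relatively compact in the strong sense, and all their weak limit points are $L$-stationary.

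\section{Introduction}

This paper is concerned with the optimal control problem
\begin{equation}\label{P}\tag{P}
\min_{u\in L^2(\Omega)} J(u):=f(u)+j(u),\qquad j(u):=\int_\Omega g(u(x))\dd x,
\end{equation}
on a measurable set $\Omega\subset\R^N$ with $0<|\Omega|<\infty$. The smooth functional $f$ contains the state equation, while the control cost $g$ is merely lower semicontinuous. Our guiding example is
\begin{equation}\label{eq:Lp}
g(u)=\frac\alpha2u^2+\beta|u|^p+\delta_{[-b,b]}(u),\qquad p\in(0,1),\ \alpha\ge0,\ \beta>0,\ b\in(0,\infty].
\end{equation}
For a parameter $L>0$, the proximal gradient method reads
\begin{equation}\label{eq:PG}
u_{k+1}\in\argmin_{u\in L^2(\Omega)}\Big((\nabla f(u_k),u)+\frac L2\|u-u_k\|^2+j(u)\Big).
\end{equation}
Its fixed points are called $L$-stationary. They are characterized by a pointwise inclusion $u(x)\in\G(-\nabla f(u)(x))$, where the map $\G:\R\rightrightarrows\R$ depends only on $g$ and $L$.

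In finite dimensions, stationarity of limit points is known under very weak assumptions \cite{KM,KY}. In $L^2(\Omega)$, bounded iterates are only guaranteed to have weak limit points, and a nonconvex inclusion need not survive a weak limit. For $L^0$-costs this difficulty was overcome in \cite{W}. Natemeyer and Wachsmuth \cite{NW} considered symmetric, sparsity promoting costs. Their main result \cite[Theorem 4.18]{NW} states that a weak limit point $u^*$ satisfies
\begin{equation}\label{eq:NW}
u^*(x)\in\big(\G^0\cup\conv^\infty\G^+\cup\conv^\infty\G^-\big)(-\nabla f(u^*)(x))
\end{equation}
almost everywhere, provided the gradients converge almost everywhere along the subsequence. Here $\G^0,\G^+,\G^-$ are the zero, positive and negative parts of $\G$, and $\conv^\infty$ is an enlarged convex hull. They obtain $L$-stationarity if the whole sequence of gradients converges almost everywhere, or if $\G^\pm$ are single-valued and locally bounded. For \eqref{eq:Lp}, their strong convergence result requires $L\le(2/p-1)\alpha$. Later work in function space treats $L^0$-constraints \cite{W2}, nonmonotone step sizes \cite{AB,KW} and trust-region methods \cite{AL}. To our knowledge, it has remained open whether the convexification in \eqref{eq:NW} is needed.

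We show that it is needed in general, determine exactly how much of it is needed, and remove it for generic problems.
\begin{enumerate}
\item Weak limit points satisfy an inclusion with a map $\Gh$ that is contained in the map in \eqref{eq:NW} and can be strictly smaller (Theorem \ref{thm:incl}). No symmetry or sparsity assumption is used.
\item Under a mild nondegeneracy condition on $g$, every point of the graph of $\Gh$ is attained by a weak limit point for some convex $f$ (Theorem \ref{thm:sharp}). For \eqref{eq:Lp} with $(\alpha,b)\ne(0,\infty)$, $L$-stationarity is guaranteed if and only if $L+\alpha\le\max\{2\alpha/p,\,2\beta(1-p)b^{p-2}\}$ (Theorem \ref{thm:threshold}).
\item Let $\nabla f$ be completely continuous into $L^\infty(\Omega)$, and add a linear term $(w,u)$ to the objective. For generic $w$, bounded sequences of iterates are relatively compact in $L^q(\Omega)$ for $q<2$, and in $L^2(\Omega)$ if $g$ grows at least quadratically. All their weak limit points are $L$-stationary (Theorem \ref{thm:generic}). One generic set serves for all costs, step sizes and starting points.
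\item For convex $f$ and piecewise convex or concave $g$, the whole sequence converges generically (Theorem \ref{thm:whole}). For \eqref{eq:Lp}, the perturbation can be driven to zero, which produces $L$-stationary points of the original problem (Corollary \ref{cor:vanish}).
\end{enumerate}

The proof of (iii) is related to the theory of nonlocal gradient flows. Ball and \c{S}eng\"ul \cite{BS} deduce compactness of orbits from preservation of order when the nonlocal term is constant in space; see also \cite{PP} for nonconvergent orbits of that flow. In our setting $\nabla f(u_k)$ varies in space and order is not preserved. We use the perturbation to restore it for sufficiently many pairs of points. The examples in (ii) combine the mountain climbing theorem with smooth convex interpolation. Interpolation has been used before to construct counterexamples for first-order methods \cite{BP,THG}.

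\paragraph{Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\chi_A$ for the characteristic function of a set $A$, and $\delta_A$ for its indicator function with values $0$ and $+\infty$. Limit points are always sequential.

\section{Preliminary considerations}

The following assumption is in force in the whole paper.

\begin{assA}
The functional $f:L^2(\Omega)\to\R$ is Fr\'echet differentiable, and $\nabla f$ is Lipschitz continuous with constant $L_f$. The function $g:\R\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded from below.
\end{assA}

Some results need an additional compactness property.

\begin{assC}
The functional $f$ is bounded from below, $\nabla f$ has values in $L^\infty(\Omega)$, and $v_n\wto v$ in $L^2(\Omega)$ implies $\nabla f(v_n)\to\nabla f(v)$ in $L^\infty(\Omega)$.
\end{assC}

Under Assumption C, $\nabla f$ maps closed balls to compact subsets of $L^\infty(\Omega)$. Integrating $\nabla f$ along segments shows that $f$ is weakly sequentially continuous. A standard example is $f(u)=\frac12\|Su-y_d\|^2$, where $y_d\in L^2(\Omega)$ and $S$ is the solution operator of the Dirichlet problem for $-\Delta$ on a bounded domain with $N\le3$. Indeed, $\nabla f(u)=S(Su-y_d)$, and $S$ is compact on $L^2(\Omega)$ and bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$.

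\subsection{Auxiliary results}

We use two classical theorems. For the first, see \cite{Ball} and \cite[Section 3]{Mu}; for the second, see \cite{GPY,Wh}.

\begin{theorem}[Young measures]\label{thm:young}
Let $v_n\wto v$ in $L^2(\Omega)$. There are a subsequence, not relabeled, and a measurable family $(\nu_x)_{x\in\Omega}$ of probability measures on $\R$ with barycenters $v(x)$ such that, for all $\psi\in C_0(\R)$, $\psi(v_n)$ converges weakly-$*$ in $L^\infty(\Omega)$ to $x\mapsto\int\psi\dd\nu_x$. If almost all $\nu_x$ are Dirac measures, then $v_n\to v$ in measure.
\end{theorem}

For almost all $x$, every point of $\supp\nu_x$ is a limit point of $(v_n(x))$. To see this, let $I$ be an open interval with rational endpoints and let $K\in\mathbb N$. Testing with a function $\psi\ge0$ that is positive exactly on $I$ gives $\nu_x(I)=0$ almost everywhere on $\{x:v_n(x)\notin I\ \forall n\ge K\}$.

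\begin{theorem}[Mountain climbing]\label{thm:mountain}
Let $\ell_1,\ell_2:[0,1]\to[0,1]$ be continuous, piecewise linear maps that fix $0$ and $1$. Then there are continuous maps $\tau_1,\tau_2:[0,1]\to[0,1]$ that fix $0$ and $1$ and satisfy $\ell_1\circ\tau_1=\ell_2\circ\tau_2$.
\end{theorem}

The next lemma is the interpolation theorem of \cite{AM,THG}. We include a proof because we need the interpolant to satisfy Assumption C.

\begin{lemma}\label{lem:interp}
Let $(u_k)$ be bounded in $L^2(\Omega)$, let $(\phi_k)$ be relatively compact in $L^\infty(\Omega)$, and let $M>0$ and $f_k\in\R$ satisfy
\begin{equation}\label{eq:interp}
f_l-f_k-(\phi_k,u_l-u_k)-\frac1{2M}\|\phi_l-\phi_k\|^2\ge0\qquad\forall k,l.
\end{equation}
Then there is a convex $f$ satisfying Assumptions A and C with $L_f=M$ and $\nabla f(u_k)=\phi_k$ for all $k$.
\end{lemma}

\begin{proof}
Set $v_k:=u_k-\phi_k/M$ and $c_k:=f_k-\|\phi_k\|^2/(2M)$. Then \eqref{eq:interp} reads $c_l\ge c_k+(\phi_k,v_l-v_k)$. In particular, $c_*:=\inf_lc_l$ is finite. The function
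\[
F(v):=\max\Big\{c_*,\ \sup_k\big(c_k+(\phi_k,v-v_k)\big)\Big\}
\]
is convex, Lipschitz and bounded from below, with $F(v_k)=c_k$ and $\phi_k\in\partial F(v_k)$. Let $\mathcal K$ be the closed convex hull of $\{0,\phi_0,\phi_1,\dots\}$ in $L^\infty(\Omega)$. It is compact in $L^\infty(\Omega)$, hence closed in $L^2(\Omega)$. Since $F(v+v')-F(v)\le\sup_{\phi\in\mathcal K}(\phi,v')$, all subgradients of $F$ lie in $\mathcal K$.

Define the Moreau envelope $f(u):=\min_v\big(F(v)+\frac M2\|u-v\|^2\big)$. It is convex and bounded from below, its gradient is $M$-Lipschitz, and $\phi=\nabla f(u)$ is equivalent to $\phi\in\partial F(u-\phi/M)$, see \cite{BC}. Thus $\nabla f(u_k)=\phi_k$, and $\nabla f$ has values in $\mathcal K$. The graph of $\nabla f$ is sequentially closed in the weak-strong topology. Together with the compactness of $\mathcal K$, this gives Assumption C.
\end{proof}

\section{The range of the proximal operator}

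Fix $L>0$. Following \cite{NW}, we define $\G:\R\rightrightarrows\R$ by
\begin{equation}\label{eq:G}
u\in\G(z)\quad:\Longleftrightarrow\quad g(v)\ge g(u)+z(v-u)-\frac L2(v-u)^2\quad\forall v\in\R.
\end{equation}
Put $h(u):=g(u)+\frac L2u^2$. Then $u\in\G(z)$ means $z+Lu\in\partial h(u)$, where $\partial h(u)$ is the set of slopes of affine minorants of $h$ that touch at $u$. Hence
\[
U:=\bigcup_{z\in\R}\G(z)
\]
is the range of the proximal operator of $g/L$.

The map $\partial h$ is monotone, and $\gph\G$ is closed because $g$ is lower semicontinuous. If $u\in\G(z)$ and $g$ is differentiable at $u$, then $z=g'(u)$. If $g$ is finite and concave near a point of $U$, then \eqref{eq:G} forces $g$ to be differentiable there.

\begin{definition}
We write $u\in\Gh(z)$ if there are $a_0,a_1\in\G(z)$ with $u\in[a_0,a_1]\subset U$.
\end{definition}

Thus $\Gh$ convexifies $\G(z)$ separately in each connected component of $U$.

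\begin{lemma}\label{lem:scalar}
Let $a_0<a_1$ with $a_0\in\G(z_0)$ and $a_1\in\G(z_1)$.
\begin{enumerate}
\item The set $U\cap[a_0,a_1]$ is closed.
\item If $[a_0,a_1]\subset U$, then $h$ is convex and continuous on $[a_0,a_1]$. If in addition $g$ is convex on each open interval of a finite subdivision of $[a_0,a_1]$, then $z_0\le z_1$.
\item If $[a_0,a_1]\subset U$, there is an injective Lipschitz curve $(\zeta,\omega):[0,1]\to\gph\G$ from $(z_0,a_0)$ to $(z_1,a_1)$ with $\omega$ nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q_i:=z_i+La_i$ and consider the compact set
\[
\Sigma:=\{(q,u)\in[q_0,q_1]\times[a_0,a_1]:q\in\partial h(u)\}.
\]
(i) By monotonicity of $\partial h$, the set $U\cap[a_0,a_1]$ is the projection of $\Sigma$.

(ii) On $[a_0,a_1]$, $h$ is a finite-valued supremum of affine functions, hence convex and continuous. In particular, the one-sided derivatives of $g$ can only jump upwards. Under the additional assumption, $g$ is therefore convex on $[a_0,a_1]$, and \eqref{eq:G} gives $z_0\le g'_+(a_0)\le g'_-(a_1)\le z_1$.

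(iii) The set $\Sigma$ is totally ordered by the componentwise order. So $(q,u)\mapsto q+u$ is an isometry from $\Sigma$, with the $\ell^1$-distance, onto a compact subset of $\R$. Let $(q,u)\le(q',u')$ be distinct points of $\Sigma$. If $u=u'$, their midpoint lies in $\Sigma$. If $u<u'$, every point of $(u,u')$ has a subgradient in $[q,q']$. Hence the image has no gaps and is an interval. Invert the isometry and set $z=q-Lu$.
\end{proof}

\section{Analysis of the proximal gradient algorithm}

We allow variable step sizes from the start.

\begin{algorithm}\label{alg}
Let $L>0$, $\eta>0$ and $u_0\in L^2(\Omega)$ be given. For $k=0,1,\dots$, determine $L_k\in(0,L]$ and a solution $u_{k+1}$ of \eqref{eq:PG}, with $L_k$ in place of $L$, such that
\begin{equation}\label{eq:decr}
J(u_{k+1})+\eta\|u_{k+1}-u_k\|^2\le J(u_k).
\end{equation}
\end{algorithm}

If $L_k=L>L_f$, the descent lemma gives \eqref{eq:decr} with $\eta=(L-L_f)/2$. The subproblem is equivalent to pointwise minimization \cite[Theorem 14.60]{RW}: for almost all $x$,
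\begin{equation}\label{eq:pw}
u_{k+1}(x)\in\argmin_{v\in\R}\Big(g(v)+\frac{L_k}2v^2-\big(L_ku_k(x)-\nabla f(u_k)(x)\big)v\Big).
\end{equation}
This implies
\begin{equation}\label{eq:zk}
u_{k+1}(x)\in\G(z_k(x)),\qquad z_k:=-\nabla f(u_k)-L_k(u_{k+1}-u_k),
\end{equation}
and the two conditions are equivalent if $L_k=L$.

If $(u_k)$ has a bounded subsequence, the decreasing sequence $(J(u_k))_{k\ge1}$ is bounded from below. Summing \eqref{eq:decr} then gives $\int_\Omega\sum_k|u_{k+1}-u_k|^2\dd x<\infty$. Therefore, as in \cite[Corollary 4.6]{NW},
\begin{equation}\label{eq:incr}
u_{k+1}-u_k\to0\quad\text{in $L^2(\Omega)$ and almost everywhere.}
\end{equation}

\subsection{A stationarity condition for weak limit points}

\begin{theorem}\label{thm:incl}
Let $(u_k)$ be generated by Algorithm \ref{alg}. Suppose that $u_{k_n}\wto u^*$ in $L^2(\Omega)$ and $\nabla f(u_{k_n})\to\nabla f(u^*)$ almost everywhere. Then
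\[
u^*(x)\in\Gh(-\nabla f(u^*)(x))\quad\text{for almost all }x\in\Omega.
\]
\end{theorem}

\begin{proof}
Put $z^*:=-\nabla f(u^*)$, and let $(\nu_x)$ be the Young measure of a subsequence of $(u_{k_n})$. Fix $x$ outside a null set. Since $u^*(x)$ is the barycenter of $\nu_x$, there are $a_0,a_1\in\supp\nu_x$ with $a_0\le u^*(x)\le a_1$. By \eqref{eq:incr}, both are limit points of $(u_{k_n+1}(x))$, and $z_{k_n}(x)\to z^*(x)$. As $\gph\G$ is closed, \eqref{eq:zk} yields $a_0,a_1\in\G(z^*(x))$.

The full sequence $(u_k(x))_{k\ge1}$ lies in $U$, and its increments tend to zero. So every point of $[a_0,a_1]$ is one of its limit points. Lemma \ref{lem:scalar}(i) gives $[a_0,a_1]\subset U$.
\end{proof}

Under the assumptions of \cite[Theorem 4.18]{NW}, the point $0$ is isolated in $U$ by \cite[Theorem 3.6]{NW}. Then $\Gh(z)\subset\G^0(z)\cup\conv\G^+(z)\cup\conv\G^-(z)$, so Theorem \ref{thm:incl} implies \eqref{eq:NW}.

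The improvement can be strict. Take $g(u)=\chi_{\R\setminus\{0\}}(u)+\operatorname{dist}(u,\mathbb Z)^2$ and $L\ge2$. The concave kinks of $g$ do not belong to $U$, and $g$ is strictly convex on each component of $U$. Hence $\Gh=\G$ and $\Gh(0)=\mathbb Z$. At $z=0$, the map in \eqref{eq:NW} admits all $|u|\ge1$.

\subsection{Optimality of the stationarity condition}

We now show that $\Gh$ cannot be replaced by any smaller map. We assume:
\begin{equation}\label{N}\tag{N}
\text{$U$ contains a nonempty open interval on which $g$ is $C^2$ and $-L<g''<0$.}
\end{equation}
This condition is mild. Suppose that $g$ is $C^2$ on its domain outside a locally finite set, and that $g''$ is not identically $-L$ on any interval. If \eqref{N} fails, then $g$ is piecewise convex on every interval in $U$, because $g''\ge-L$ there. Lemma \ref{lem:scalar}(ii) then gives $\Gh=\G$, so no convexification occurs.

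\begin{theorem}\label{thm:sharp}
Assume \eqref{N}, and let $\bar u\in\Gh(\bar z)$. Then there are a convex $f$ satisfying Assumptions A and C with $L_f<L$, a bounded sequence $(u_k)$ generated by \eqref{eq:PG}, and a weak limit point $u^*$ of $(u_k)$ such that
\[
u^*=\bar u\quad\text{and}\quad-\nabla f(u^*)=\bar z
\]
on a set $\Omega_0$ of positive measure.
\end{theorem}

The idea is as follows. On $\Omega_0$, the iterates take two values that belong to almost the same $z$. These values slowly separate and merge, again and again. Whenever they coincide, we refine the pattern in which they are distributed. Three further subsets of $\Omega$ record the two values and the time, and this makes convex interpolation possible.

\begin{proof}
If $\bar u\in\G(\bar z)$, apply Lemma \ref{lem:interp} with $M<L$ to the constant data $u_k=\bar u$, $\phi_k=-\bar z$, $f_k=0$. Otherwise, let $a_0<\bar u<a_1$ be the nearest points of the closed set $\G(\bar z)$ on either side of $\bar u$. Then $[a_0,a_1]\subset U$. Write $\bar u=\theta a_0+(1-\theta)a_1$.

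\emph{Step 1: a path.}
Let $(\zeta,\omega)$ be the curve from $(\bar z,a_0)$ to $(\bar z,a_1)$ given by Lemma \ref{lem:scalar}(iii). By injectivity and the choice of $a_0,a_1$, the function $\zeta-\bar z$ has no zero in $(0,1)$. Let $s_*$ maximize $|\zeta-\bar z|$. Then all values of $\zeta$ lie between $\zeta(s_*)$ and $\bar z$.

Take a fine piecewise linear interpolant of $\zeta$ with $0,s_*,1$ among its nodes. Apply Theorem \ref{thm:mountain}, after rescaling, to its two halves starting at $s_*$. For each $n\ge1$, this gives a path from $(s_*,s_*)$ to $(0,1)$ in the relatively open set
\[
\{(s,t)\in[0,1]^2:|\zeta(s)-\zeta(t)|<16^{-n}\}.
\]
Traverse this path forth and back over $I_n:=(4^{-n},2\cdot4^{-n})$, resting at the start, at the turning point and at the end, and mollify. We obtain a $C^2$ curve $\gamma:(0,1]\to[0,1]^3$ and points $\bar r_n\in I_n$ with
\begin{equation}\label{eq:gamma}
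\begin{gathered}
\gamma_3(r)=r,\qquad|\zeta(\gamma_1(r))-\zeta(\gamma_2(r))|\le r^2,\qquad\gamma(\bar r_n)=(0,1,\bar r_n),\\
\gamma_1=\gamma_2=s_*\quad\text{outside }\textstyle\bigcup_nI_n.
\end{gathered}
\end{equation}
Points of different intervals $I_n$ differ by a factor larger than $2$.

\emph{Step 2: discretization.}
The function $\Lambda(r):=4/r+\max_{[r/2,1]}(|\gamma'|+|\gamma''|)$ is continuous and nonincreasing. Distinguishing $r'\ge r/2$ and $r'<r/2$, we find
\begin{equation}\label{eq:Lam}
|\gamma(r')-\gamma(r)|\le\Lambda(r)|r'-r|\qquad\forall r,r'\in(0,1].
\end{equation}
For $\delta\in(0,1]$, to be chosen later, define
\[
\sigma(r):=\frac\delta2\int_0^r\Lambda(t)^{-3}\dd t,\qquad d(r):=\gamma(r-\sigma(r))-\gamma(r).
\]
We have $\sigma(r)\le r\sigma'(r)=\frac\delta2r\Lambda(r)^{-3}\le r/2$. Consequently,
\begin{equation}\label{eq:d}
|d|\le\Lambda\sigma\le\min\Big\{r^2,\frac1{2\Lambda}\Big\},\qquad|d'|\le\Lambda(\sigma+\sigma')\le\frac\delta\Lambda.
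\end{equation}
Set $r_0:=1$ and $r_{k+1}:=r_k-\sigma(r_k)$. Then $r_k\searrow0$. We claim that
\begin{equation}\label{eq:sep}
|d(r_k)|\le3|\gamma(r_l)-\gamma(r_k)|\qquad\forall l\ne k.
\end{equation}
If $|r_l-r_k|\ge1/(2\Lambda(r_k))$, this follows from \eqref{eq:d} and $\gamma_3(r)=r$. Suppose the contrary. Within distance $1/(2\Lambda(r_k))$ of $r_k$ we have $|\gamma'-\gamma'(r_k)|\le\frac12\le\frac12|\gamma'(r_k)|$. Moreover, $|r_l-r_k|\ge\sigma(r_k)$ because $\sigma$ is increasing. Hence
\[
|d(r_k)|\le\tfrac32|\gamma'(r_k)|\sigma(r_k),\qquad|\gamma(r_l)-\gamma(r_k)|\ge\tfrac12|\gamma'(r_k)|\sigma(r_k),
\]
which proves \eqref{eq:sep}.

\emph{Step 3: the iterates.}
Choose $y_-<y_+$ in the interval from \eqref{N}, and $0<\kappa<M<L$ with $g''\ge-\kappa$ on $[y_-,y_+]$. Put $\rho:=h'(y_+)-h'(y_-)$ and define $Y:[0,1]\to[y_-,y_+]$ by $h'(Y(s))=h'(y_-)+\rho s$. Both $Y$ and $g'\circ Y$ are $C^1$ with nonvanishing derivative.

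Split $\Omega$ into sets $\Omega_0,\dots,\Omega_3$ with $|\Omega_1|=|\Omega_2|=|\Omega_3|=m$ and $|\Omega_0|=\mu m$, where $\mu>0$ will be small. Choose $A_n\subset\Omega_0$ with $|A_n|=\theta|\Omega_0|$ and $\chi_{A_n}\wto\theta\chi_{\Omega_0}$. This is possible since Lebesgue measure has no atoms. Below, $c$ and $C$ denote positive constants that do not depend on $\delta$, $\mu$ or any index.

For $s\in[0,1]^3$ and $n\ge1$, define a step function with values in $\gph\G$ by
\[
(Z[s,n],V[s,n]):=\begin{cases}
(\zeta(s_1),\omega(s_1))&\text{on }A_n,\\
(\zeta(s_2),\omega(s_2))&\text{on }\Omega_0\setminus A_n,\\
(g'(Y(s_i)),Y(s_i))&\text{on }\Omega_i,\ i=1,2,3.
\end{cases}
\]
Set $(Z_k,u_k):=(Z[\gamma(r_k),n],V[\gamma(r_k),n])$ if $r_k\in I_n$. If $r_k$ lies in none of these intervals, we use the same formula, which is then independent of $n$. Define
\[
e_k:=Z_{k+1}-Z_k+L(u_{k+1}-u_k),\qquad\phi_k:=-Z_k-e_k.
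\]
Then $-\phi_k-L(u_{k+1}-u_k)=Z_{k+1}$. By \eqref{eq:zk}, the sequence $(u_k)$ satisfies \eqref{eq:PG} for every $f$ with $\nabla f(u_k)=\phi_k$.

On $\Omega_i$, $i=1,2,3$, we have $e_k=\rho\,d_i(r_k)$. Since $r_{k+1}\ge r_k/2$, the same $n$ can be used for $k$ and $k+1$. Thus \eqref{eq:gamma} and \eqref{eq:d} give
\begin{equation}\label{eq:flat}
|e_k|\le C|d(r_k)|,\qquad|\phi_k+\zeta(\gamma_1(r_k))|\le Cr_k^2\qquad\text{on }\Omega_0.
\end{equation}
So $(\phi_k)$ is bounded in $L^\infty(\Omega)$, and its distance to the span of $\chi_{\Omega_0},\dots,\chi_{\Omega_3}$ tends to zero. It is therefore relatively compact in $L^\infty(\Omega)$.

\emph{Step 4: interpolation.}
Let $y_i:=Y\circ\gamma_i$ and
\[
f_k:=-j(u_k)-m\rho\int_1^{r_k}d(r)\cdot y'(r)\dd r.
\]
Fix $l\ne k$. Put $\Delta:=|\gamma(r_l)-\gamma(r_k)|\ge|r_l-r_k|$ and $G_i:=g'(y_i(r_l))-g'(y_i(r_k))$, so that $c\Delta\le|G|\le C\Delta$. The left-hand side of \eqref{eq:interp} equals $m(T_1+\rho T_2-T_3)-T_0$, where
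\begin{align*}
T_1&:=\sum_{i=1}^3\int_{y_i(r_k)}^{y_i(r_l)}\big(g'(y_i(r_k))-g'(t)\big)\dd t,\\
T_2&:=\int_{r_k}^{r_l}(d(r_k)-d(r))\cdot y'(r)\dd r=\int_{r_k}^{r_l}d'(r)\cdot(y(r)-y(r_l))\dd r,\\
T_3&:=\frac1{2M}\big|G+\rho(d(r_l)-d(r_k))\big|^2,\\
T_0&:=\int_{\Omega_0}\Big(g(u_l)-g(u_k)+\phi_k(u_l-u_k)+\frac1{2M}(\phi_l-\phi_k)^2\Big)\dd x.
\end{align*}
Inserting the factor $-g''(t)/\kappa\in(0,1]$ into the integrals in $T_1$ shows $T_1\ge|G|^2/(2\kappa)$. From \eqref{eq:Lam} and \eqref{eq:d} we get $|T_2|\le C\delta\Delta^2$ and $T_3\le|G|^2/(2M)+C\delta\Delta^2$. Since $\kappa<M$, we can fix $\delta$ so small that
\[
T_1+\rho T_2-T_3\ge c\Delta^2.
\]

Next we prove $T_0\le C|\Omega_0|\Delta^2$. Choose an $n$ that can be used in the definition of $(Z_k,u_k)$ and, if possible, also in that of $(Z_l,u_l)$. Put $(\tilde Z,\tilde u):=(Z[\gamma(r_l),n],V[\gamma(r_l),n])$. By \eqref{eq:sep}, \eqref{eq:flat} and the Lipschitz continuity of $(\zeta,\omega)$,
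\[
|\tilde u-u_k|+|\tilde Z-Z_k|+|e_k|+|e_l|\le C\Delta\quad\text{on }\Omega_0.
\]
Applying \eqref{eq:G} to $\tilde u\in\G(\tilde Z)$ with $v=u_k$, we obtain on $\Omega_0$
\begin{equation}\label{eq:breg}
g(\tilde u)-g(u_k)+\phi_k(\tilde u-u_k)\le(\tilde Z-Z_k-e_k)(\tilde u-u_k)+\frac L2(\tilde u-u_k)^2\le C\Delta^2.
\end{equation}
If $(\tilde Z,\tilde u)=(Z_l,u_l)$, the bound on $T_0$ follows.

Otherwise, $r_k$ and $r_l$ lie in different intervals $I_n$, so $\max\{r_k,r_l\}\le2\Delta$. Then \eqref{eq:flat} gives $|\phi_l-\phi_k|\le C\Delta$ on $\Omega_0$. The functions $u_l$ and $\tilde u$ have the same distribution on $\Omega_0$, and there $\phi_k$ differs from a constant by at most $Cr_k^2$. Hence
\[
\int_{\Omega_0}\big(g(u_l)-g(\tilde u)+\phi_k(u_l-\tilde u)\big)\dd x\le C|\Omega_0|r_k^2\le C|\Omega_0|\Delta^2.
\]
Together with \eqref{eq:breg}, this proves the bound on $T_0$ in this case as well.

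The left-hand side of \eqref{eq:interp} is thus at least $m(c-C\mu)\Delta^2$, which is nonnegative for small $\mu$. Lemma \ref{lem:interp} now provides $f$.

\emph{Step 5: the limit.}
Choose $k_n$ with $r_{k_n+1}<\bar r_n\le r_{k_n}$. Then $r_{k_n}<2\bar r_n$, so $u_{k_n}=V[\gamma(r_{k_n}),n]$. By \eqref{eq:Lam} and \eqref{eq:d}, $|\gamma(r_{k_n})-\gamma(\bar r_n)|\le r_{k_n}^2$, and hence $\gamma(r_{k_n})\to(0,1,0)$. It follows that $(u_{k_n})$ converges uniformly on $\Omega\setminus\Omega_0$, and weakly to $\bar u$ on $\Omega_0$. Call the limit $u^*$. By Assumption C and \eqref{eq:flat}, $\nabla f(u^*)=\lim\phi_{k_n}=-\bar z$ on $\Omega_0$.
\end{proof}

The function $g$ is continuous on $[a_0,a_1]$ and on $[y_-,y_+]$, and $f$ is weakly sequentially continuous. For $\bar u\notin\G(\bar z)$, the construction therefore also gives
\begin{equation}\label{eq:gap}
J(u^*)-\lim_{k\to\infty}J(u_k)=|\Omega_0|\big(g(\bar u)-\theta g(a_0)-(1-\theta)g(a_1)\big).
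\end{equation}

\subsection{Strong convergence for generic problems}

From now on, Assumption C is in force. For $w\in L^2(\Omega)$ we consider
\begin{equation}\label{Pw}\tag{P$_w$}
\min_{u\in L^2(\Omega)}J_w(u):=f(u)+(w,u)+j(u).
\end{equation}
For example, a cost $\frac\alpha2\|u-u_d\|^2$ with reference control $u_d$ leads to $w=-\alpha u_d$. Iterates for \eqref{Pw} are those of Algorithm \ref{alg} with $f$ replaced by $f+(w,\cdot)$. Thus $\nabla f$ is replaced by $\nabla f+w$ in \eqref{eq:pw} and \eqref{eq:zk}.

\begin{definition}
Let $v\in L^2(\Omega)$. We call $w\in L^2(\Omega)$ \emph{$v$-rough} if, for every bounded sequence $(u_k)$ in $L^2(\Omega)$, the set
\begin{equation}\label{eq:R}
R:=\Big\{(x,y):w(y)-w(x)>|v(x)-v(y)|+\sup_k|\nabla f(u_k)(x)-\nabla f(u_k)(y)|\Big\}
\end{equation}
satisfies $|R\cap(E\times E)|>0$ for all $E\subset\Omega$ with $|E|>0$. For $v=0$ we simply say \emph{rough}.
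\end{definition}

Roughness depends only on $f$. If $v$ takes countably many values, every rough $w$ is $v$-rough, since $E$ can be intersected with a level set of $v$. The next lemma shows that roughness is generic both in the sense of Baire category and in the sense of prevalence \cite{HSY}.

\begin{lemma}\label{lem:rough}
For each $v\in L^2(\Omega)$ there is a dense $G_\delta$ set $W\subset L^2(\Omega)$ of $v$-rough functions. Moreover, there is a random function $\xi$ with $\|\xi\|_{L^\infty(\Omega)}\le1$ such that, for every $w\in L^2(\Omega)$ and $\tau>0$, we have $w+\tau\xi\in W$ almost surely.
\end{lemma}

\begin{proof}
For $l\ge1$, the set $\{\nabla f(u):\|u\|\le l\}$ is compact in $L^\infty(\Omega)$. Using a finite net, we find a countable partition $\mathcal P_l$ of $\Omega$, up to a null set, into sets of positive measure on which all these functions and $v$ have essential oscillation at most $4^{-l}/2$. Define
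\[
c_l(w):=\sum_{P\in\mathcal P_l}\frac1{|P|}\,\big|\{(x,y)\in P\times P:|w(x)-w(y)|\le4^{-l}\}\big|.
\]
The function $\sum_P|P|^{-1}\chi_{P\times P}$ is integrable. Fatou's lemma, applied along almost everywhere convergent subsequences, therefore shows that $c_l$ is upper semicontinuous on $L^2(\Omega)$. So
\[
W:=\{w:\liminf_{l\to\infty}c_l(w)=0\}=\bigcap_{K\ge1}\bigcup_{l\ge K}\{c_l<1/K\}
\]
is a $G_\delta$ set.

Suppose that $w$ is not $v$-rough, and let $(u_k)$ and $E$ violate the definition. For $l\ge\sup_k\|u_k\|$ and $P\in\mathcal P_l$, we then have $|w(x)-w(y)|\le4^{-l}$ almost everywhere on $(E\cap P)^2$. By the Cauchy--Schwarz inequality,
\[
c_l(w)\ge\sum_{P\in\mathcal P_l}\frac{|E\cap P|^2}{|P|}\ge\frac{|E|^2}{|\Omega|}.
\]
Hence $w\notin W$.

Split each $P\in\mathcal P_l$ into $2^l$ parts of equal measure. Let $\xi_l$ be constant on these parts, where all values, for all $l$, are independent and uniformly distributed in $[-1,1]$. Put $\xi:=\sum_{l\ge1}2^{-l}\xi_l$. Let $x,y$ lie in different parts of $P$, and condition on all variables except $\xi_l(x)$. Then the difference of the values of $w+\tau\xi$ at $x$ and $y$ is uniformly distributed on an interval of length $2^{1-l}\tau$. So it lies in $[-4^{-l},4^{-l}]$ with probability at most $2^{-l}/\tau$. Pairs in the same part make up the fraction $2^{-l}$ of $P\times P$. Therefore
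\[
\mathbb E\,c_l(w+\tau\xi)\le2^{-l}(1+1/\tau)|\Omega|.
\]
These bounds are summable, so $w+\tau\xi\in W$ almost surely. In particular, $W$ is dense.
\end{proof}

\begin{remark}
Suppose that $\Omega$ is open and that $\nabla f$ maps bounded sets to families of locally uniformly Lipschitz functions. Then every $w\in L^2(\Omega)$ that is not Lipschitz on any set of positive measure is rough. Indeed, a bound $|w(x)-w(y)|\le C|x-y|$ for almost all pairs in $E\times E$ extends to all pairs of density points of $E$ that are Lebesgue points of $w$.
\end{remark}

To obtain convergence in $L^2(\Omega)$, we use the growth condition
\begin{equation}\label{eq:coerc}
g(v)\ge cv^2-C\quad\forall v\in\R,\qquad\text{with some }c,C>0.
\end{equation}
It holds in particular if $g$ includes box constraints.

\begin{lemma}\label{lem:dom}
Assume \eqref{eq:coerc}. Then every sequence of iterates for \eqref{Pw} satisfies $\sup_k|u_k|\in L^2(\Omega)$.
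\end{lemma}

\begin{proof}
The functional $J_w$ is coercive, so $(u_k)$ is bounded by \eqref{eq:decr}. Hence $\pi:=1+|w|+\sup_k\|\nabla f(u_k)\|_{L^\infty(\Omega)}$ belongs to $L^2(\Omega)$. Fix $x$ outside a null set, and let $\bar v$ minimize $g(v)-\pi(x)v$ over $v\ge u_1(x)$. Comparing with $v=u_1(x)$ and using \eqref{eq:coerc}, we get
\[
\bar v^2\le C'\big(1+|g(u_1(x))|+u_1(x)^2+\pi(x)^2\big),
\]
and the right-hand side is integrable.

Suppose $u_k(x)\le\bar v$. Every $v>\bar v$ is farther from $u_k(x)$ than $\bar v$, and it gives a larger value of $g(v)+(\nabla f(u_k)(x)+w(x))v$. Thus $u_{k+1}(x)\le\bar v$. By induction, $u_k(x)\le\bar v$ for all $k\ge1$. The lower bound is proved in the same way.
\end{proof}

We can now remove the convexification. No structural assumption on $g$ is needed, and the starting point is arbitrary.

\begin{theorem}\label{thm:generic}
Let $w$ be rough, and let $(u_k)$ be a sequence of iterates for \eqref{Pw} that is bounded in $L^2(\Omega)$. Then $(u_k)$ is relatively compact in $L^q(\Omega)$ for all $q\in[1,2)$. Every weak limit point $u^*$ is $L$-stationary for \eqref{Pw}, that is,
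\[
u^*(x)\in\G\big(-\nabla f(u^*)(x)-w(x)\big)\quad\text{for almost all }x\in\Omega,
\]
and $J_w(u^*)\le\lim_kJ_w(u_k)$. Under \eqref{eq:coerc}, boundedness is automatic and $q=2$ is allowed.
\end{theorem}

\begin{proof}
Put $q_k:=L_ku_k-\nabla f(u_k)-w$. Discard a null set, so that \eqref{eq:pw} holds at all remaining points for all $k$. Adding the optimality inequalities at two points $x,y$ gives
\begin{equation}\label{eq:order}
q_k(x)>q_k(y)\quad\Longrightarrow\quad u_{k+1}(x)\ge u_{k+1}(y).
\end{equation}
Let $R$ be the set \eqref{eq:R} with $v=0$. If $(x,y)\in R$ and $u_k(x)\ge u_k(y)$, then $q_k(x)>q_k(y)$. By \eqref{eq:order}, the inequality $u_k(x)\ge u_k(y)$ persists for all later indices. In other words, the order of the two values changes at most once. Hence, up to a null set,
\begin{equation}\label{eq:cover}
R\subset\bigcup_K(S_K^+\cup S_K^-),\qquad S_K^\pm:=\{(x,y):\pm(u_k(x)-u_k(y))\ge0\ \ \forall k\ge K\}.
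\end{equation}

Let $u_{k_n}\wto u^*$. After passing to a subsequence, $(u_{k_n})$ has a Young measure $(\nu_x)$. Suppose that $\nu_x$ is not a Dirac measure on a set of positive measure. Then there are a rational number $t$ and a set $E$ with $|E|>0$ such that $\nu_x$ charges both $(-\infty,t)$ and $(t,\infty)$ for all $x\in E$.

Choose nonnegative $\psi_-,\psi_+\in C_0(\R)$ that are positive exactly on $(-\infty,t)$ and on $(t,\infty)$, respectively. Products of functions of $x$ and of $y$ span a dense subspace of $L^1(\Omega\times\Omega)$. Therefore
\[
\psi_-(u_{k_n}(x))\,\psi_+(u_{k_n}(y))\ \overset{*}{\wto}\ \int\psi_-\dd\nu_x\int\psi_+\dd\nu_y\quad\text{in }L^\infty(\Omega\times\Omega).
\]
The limit is positive on $E\times E$, while the left-hand side vanishes on $S_K^+$ once $k_n\ge K$. Thus $|S_K^+\cap(E\times E)|=0$ for all $K$. Exchanging $x$ and $y$ gives the same for $S_K^-$. By \eqref{eq:cover}, $|R\cap(E\times E)|=0$, which contradicts the roughness of $w$.

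Consequently, $u_{k_n}\to u^*$ in measure. Since the sequence is bounded in $L^2(\Omega)$, it converges in $L^q(\Omega)$ for $q<2$. Under \eqref{eq:coerc}, it converges in $L^2(\Omega)$ by Lemma \ref{lem:dom}. Every subsequence of $(u_k)$ has a weakly convergent subsequence, so relative compactness follows.

By \eqref{eq:incr} and Assumption C, we have $u_{k_n+1}\to u^*$ and $z_{k_n}\to-\nabla f(u^*)-w$ almost everywhere along a further subsequence. Since $\gph\G$ is closed, $u^*$ is $L$-stationary. The inequality for $J_w$ follows from Fatou's lemma and the weak sequential continuity of $f$.
\end{proof}

\subsection{Convergence of the whole sequence}

We call $g$ \emph{piecewise convex or concave} if there is a locally finite set $T\subset\R$ such that $g$ is finite and concave on finitely many components of $\R\setminus T$, and convex, possibly with value $+\infty$, on all others. Examples are \eqref{eq:Lp}, $\ln(1+|u|)$, and polynomial multi-well costs.

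The next theorem requires $w$ to be $Lu_0$-rough. By Lemma \ref{lem:rough}, this is generic for each fixed $u_0$. If $u_0$ is piecewise constant, for instance $u_0=0$, it holds for every rough $w$.

\begin{theorem}\label{thm:whole}
Let $w$ be $Lu_0$-rough, and let $(u_k)$ be a bounded sequence of iterates for \eqref{Pw} starting at $u_0$.
\begin{enumerate}
\item Let $B\subset\R$ be a Borel set such that $g$ is differentiable at each point of $B$ and $g'|_B$ is nonincreasing. Then every weak limit point satisfies $u^*(x)\notin B$ almost everywhere. In particular, $u^*$ avoids every open interval on which $g$ is finite and concave.
\item If $f$ is convex and $g$ is piecewise convex or concave, then the whole sequence converges to an $L$-stationary point of \eqref{Pw}, almost everywhere and in $L^q(\Omega)$ for $q<2$. Under \eqref{eq:coerc}, it converges in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

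\begin{proof}
The function $w$ is rough, so Theorem \ref{thm:generic} applies. Let $u^*$ be a weak limit point and $z^*:=-\nabla f(u^*)-w$. Let $R$ be the set \eqref{eq:R} with $v=Lu_0$. For $(x,y)\in R$ we have $q_0(x)>q_0(y)$. By \eqref{eq:order}, $u_k(x)\ge u_k(y)$ for all $k\ge1$. Passing to the limit along an almost everywhere convergent subsequence, we obtain
\begin{equation}\label{eq:mono}
u^*(x)\ge u^*(y)\quad\text{and}\quad z^*(x)>z^*(y)\qquad\text{for almost all }(x,y)\in R.
\end{equation}
The second inequality is strict because of the supremum in \eqref{eq:R}.

(i) On $E:=\{u^*\in B\}$ we have $z^*=g'(u^*)$. So the two inequalities in \eqref{eq:mono} are incompatible almost everywhere on $E\times E$, and roughness gives $|E|=0$. For an interval $I$ of concavity, take $B=I\cap U$.

(ii) Call a component of $\R\setminus T$ \emph{bad} if $g$ is not convex on it. On each bad component contained in $U$, the derivative $g'$ exists and is not constant. Choose $\delta>0$ such that its oscillation exceeds $2\delta$ on each of these finitely many intervals.

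We first show that $\phi_k:=\nabla f(u_k)$ converges in $L^\infty(\Omega)$. Suppose not. After decreasing $\delta$, we find indices $k_n<l_n$ with $k_n\to\infty$ and
\[
\|\phi_k-\phi_{k_n}\|_{L^\infty(\Omega)}\le\delta<\|\phi_{l_n}-\phi_{k_n}\|_{L^\infty(\Omega)}\qquad\text{for }k_n\le k<l_n.
\]
We may assume that $u_{k_n}\to u$ and $u_{l_n}\to u'$ weakly and almost everywhere. Put $z:=-\nabla f(u)-w$ and $z':=-\nabla f(u')-w$. Then $\|z-z'\|_{L^\infty(\Omega)}\ge\delta$.

Fix $x$ outside a null set, and let $I$ be the closed interval with endpoints $u(x)$ and $u'(x)$. By \eqref{eq:incr}, each $v\in I$ is a limit of values $u_{i_n+1}(x)$ with $k_n\le i_n<l_n$. For these indices, $\limsup_n|z_{i_n}(x)-z(x)|\le\delta$. Hence $v\in\G(\tilde z)$ for some $\tilde z$ with $|\tilde z-z(x)|\le\delta$. So $I\subset U$, and by the choice of $\delta$, the interval $I$ contains no bad component. By (i), its endpoints do not lie in a bad component. Thus $I$ meets no bad component, and Lemma \ref{lem:scalar}(ii) gives
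\[
(z(x)-z'(x))(u(x)-u'(x))\ge0.
\]
The Lipschitz gradient of the convex function $f$ is cocoercive \cite{BC}, so
\[
\|z-z'\|^2\le-L_f\,(z-z',u-u')\le0.
\]
This is a contradiction. Therefore $(\phi_k)$ converges, and $z_k\to z^*$ almost everywhere.

Now suppose $\liminf_ku_k(x)<\limsup_ku_k(x)$. By \eqref{eq:zk} and \eqref{eq:incr}, the set $\G(z^*(x))$ contains an open interval. Applying \eqref{eq:G} in both directions shows that $g'=z^*(x)$ on this interval. It contains a rational point, so $z^*(x)$ belongs to a countable set that depends only on $g$. By \eqref{eq:mono} and roughness, all level sets of $z^*$ are null sets. Hence $u_k\to u^*$ almost everywhere, and Theorem \ref{thm:generic} completes the proof.
\end{proof}

\section{Applications to $L^p$ control cost}

Let $g$ be given by \eqref{eq:Lp} with $\alpha>0$ or $b<\infty$, so that \eqref{eq:coerc} holds. Define
\[
u_L:=\Big(\frac{2\beta(1-p)}{\alpha+L}\Big)^{\frac1{2-p}},\qquad u_I:=\Big(\frac{\beta p(1-p)}{\alpha}\Big)^{\frac1{2-p}},\qquad u_c:=\min\{u_I,b\},
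\]
where $u_I=\infty$ if $\alpha=0$. We have $g''<0$ on $(0,u_c)$ and $g''>0$ on $(u_c,b)$.

The quotient $h(u)/u$ has the unique minimizer $\min\{u_L,b\}$ on $(0,\infty)$, and $h''\ge(\alpha+L)(1-p/2)>0$ on $[u_L,b)$. So the convex envelope of $h$ is linear on $[0,\min\{u_L,b\}]$, lies strictly below $h$ in the interior of this interval, and equals $h$ beyond it. This gives
\[
U=\{0\}\cup\{u\in\R:\min\{u_L,b\}\le|u|\le b\}.
\]
If $u_L<b$, then $b\in\G(z)$ is equivalent to $z\ge g'_-(b)$ for finite $b$. We record two consequences. First, $|u|\le b$ and $\alpha|u|\le|z|$ on $\gph\G$. Second, if $u\in\G(z)$ and $u'\in\G(z')$ both lie in $[u_c,\infty)$, or both in $(-\infty,-u_c]$, then
\begin{equation}\label{eq:strict}
u<u'\quad\Longrightarrow\quad z<z'.
\end{equation}

\subsection{The exact threshold for $L$-stationarity}

\begin{theorem}\label{thm:threshold}
Let $L^*:=\max\{2\alpha/p,\ 2\beta(1-p)b^{p-2}\}-\alpha$, where $b^{p-2}:=0$ for $b=\infty$.
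\begin{enumerate}
\item If $L\le L^*$, every weak limit point as in Theorem \ref{thm:incl} is $L$-stationary.
\item If $L>L^*$, there are a convex $f$ satisfying Assumptions A and C with $L_f<L$, and a sequence generated by \eqref{eq:PG}, with a weak limit point $u^*$ that is not $L$-stationary and satisfies $J(u^*)>\lim_kJ(u_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality $L\le L^*$ is equivalent to $u_L\ge u_c$. In this case, \eqref{eq:strict} shows that $\G(z)$ meets each component of $U$ at most once. Hence $\Gh=\G$, which proves (i).

If $u_L<u_c$, then \eqref{N} holds on $(u_L,u_c)$. Take $a_0$ in this interval and put $\bar z:=g'(a_0)$. Let $(a_0,a_1)\subset(a_0,b)$ be the maximal interval on which $g'<\bar z$. Then $a_1$ is finite and $a_0,a_1\in\G(\bar z)$, so $(a_0,a_1)\subset\Gh(\bar z)\setminus\G(\bar z)$. The chord of $g$ over $[a_0,a_1]$ has slope less than $g'(a_0)$. For $\bar u>a_0$ close to $a_0$, the value $g(\bar u)$ therefore lies above the chord. Apply Theorem \ref{thm:sharp} and \eqref{eq:gap}.
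\end{proof}

Part (i) is essentially contained in \cite{NW}. Part (ii) shows that the restriction $L\le(2/p-1)\alpha$ in \cite[Corollary 5.2]{NW} cannot be relaxed if $u_I\le b$, since a strong limit point would be $L$-stationary. It also disproves the inequality $J(u^*)\le\lim_kJ(u_k)$, which was left open in \cite[Section 4.1]{NW}.

\subsection{Convergence beyond the threshold}

In the experiments of \cite[Section 6]{NW} with $L>(2/p-1)\alpha$, the measure of the set $\{0<|u_k|<u_I\}$ was observed to tend to zero, but no proof was available. We show that this is the generic behavior.

\begin{corollary}\label{cor:Lp}
Let Assumption C hold, let $w$ be $Lu_0$-rough, and let $(u_k)$ be iterates for \eqref{Pw} starting at $u_0$. Then $(u_k)$ is relatively compact in $L^2(\Omega)$, its limit points are $L$-stationary for \eqref{Pw}, and it converges if $f$ is convex. Moreover,
\[
|\{0<|u_k|\le t\}|\to0\qquad\text{for every $t\le u_I$ with $t<b$.}
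\]
\end{corollary}

\begin{proof}
In view of Theorems \ref{thm:generic} and \ref{thm:whole}, only the last claim needs a proof. The set $B:=\{u\in U:0<|u|\le t\}$ is compact, and Theorem \ref{thm:whole}(i) applies to its positive and negative parts. Every subsequence of $(u_k)$ has a further subsequence that converges almost everywhere to a limit point $u^*$. Along it, $\limsup|\{u_k\in B\}|\le|\{u^*\in B\}|=0$.
\end{proof}

This allows us to remove the perturbation in stages. Fix $L_k=L>L_f$ and $v_0\in L^2(\Omega)$. For $n=1,2,\dots$, use Lemma \ref{lem:rough} to choose an $Lv_{n-1}$-rough $w_n$ with $\|w_n\|_{L^\infty(\Omega)}\le2^{-n}$. Run the method for $J_{w_n}$ from $v_{n-1}$, and let $v_n$ be the first iterate $u_k$, $k\ge1$, with
\begin{equation}\label{eq:stop}
|\{0<|u_k|\le u_c-2^{-n}\}|\le2^{-n}.
\end{equation}
Each stage is finite by Corollary \ref{cor:Lp}.

\begin{corollary}\label{cor:vanish}
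Under Assumption C, the sequence $(v_n)$ is relatively compact in $L^2(\Omega)$, and all its limit points are $L$-stationary for the unperturbed problem \eqref{P}. If $f$ is convex, $(v_n)$ converges in $L^2(\Omega)$.
\end{corollary}

\begin{proof}
By \eqref{eq:coerc}, there is $C$ such that $E_n:=J_{w_n}(v_n)+C\ge\|v_n\|$ for all $n\ge1$. Let $D_n$ be the sum of the squared norms of the increments in stage $n$. Then \eqref{eq:decr} gives
\[
E_{n+1}+\eta D_{n+1}\le E_n+(w_{n+1}-w_n,v_n)\le(1+2^{1-n}|\Omega|^{1/2})E_n.
\]
Hence $(E_n)$ and $(v_n)$ are bounded, and $\sum_nD_n<\infty$. So \eqref{eq:incr} holds for the concatenation of all stages. Since $0$ is isolated in $U$, the sign of $v_n(x)$ is eventually constant for almost all $x$. By \eqref{eq:stop} and the Borel--Cantelli lemma, all limit points of $(v_n(x))$ lie in the same one of the three sets $\{0\}$, $[u_c,\infty)$, $(-\infty,-u_c]$.

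By \eqref{eq:zk}, we have $v_n\in\G(\hat z_n)$ almost everywhere, where $\hat z_n+\nabla f(v_n)\to0$ in $L^2(\Omega)$. Every subsequence has a further subsequence along which $v_n\wto v$, and $\hat z_n\to z:=-\nabla f(v)$ in $L^2(\Omega)$ and almost everywhere. We have $|v_n|\le b$ and $\alpha|v_n|\le|\hat z_n|$, so $(v_n(x))$ is bounded along this subsequence. Its limit points lie in $\G(z(x))$, and by \eqref{eq:strict} there is only one. Thus $v_n\to v$ almost everywhere, and in $L^2(\Omega)$ by Vitali's theorem. Moreover, $v\in\G(z)$ almost everywhere.

Finally, let $v,v'$ be two limit points. By \eqref{eq:strict}, $(\nabla f(v)-\nabla f(v'))(v-v')<0$ almost everywhere on $\{v\ne v'\}$. If $f$ is convex, the monotonicity of $\nabla f$ forces $v=v'$.
\end{proof}

\begin{remark}
The functional $f$ in Theorem \ref{thm:threshold}(ii) is obtained by interpolation and does not come from a prescribed state equation. We do not know whether nonstationary weak limit points occur for the unperturbed method \eqref{eq:PG} applied to the tracking functional of the Poisson equation.
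\end{remark}

\end{document}
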